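\documentclass[11pt,reqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{On the capacity and the exact radius of attraction\\ of an associative memory based on neural cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the associative memory of Heusel, L\"owe and Vermet with $\log l$ blocks of $l$ neurons, $\alpha l^2$ messages and threshold $\kappa\log l$. For $\alpha<\alpha^*\approx0.255$ and a suitable threshold, all messages are retrieved from a positive fraction of arbitrary errors, up to a bounded number of neurons. For $\alpha>\alpha^*$ no threshold achieves this. For $\kappa<1$ we find the load up to which all messages are fixed points, and prove that below it the parallel dynamics corrects exactly the fraction $\min\{\kappa-\alpha,\,1-\kappa/(1+\alpha)\}$ of arbitrary errors. The worst-case number of iterations is $(1+o(1))\log\log l/\log\log\log l$.
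\end{abstract}

\section{Introduction}

Gripon and Berrou \cite{GB} proposed to store sparse messages as cliques in a network that is divided into blocks. Heusel, L\"owe and Vermet \cite{HLV} introduced a variant with additive weights and a threshold rule, and gave rigorous bounds on its capacity. This variant is the subject of the present paper.

The set of neurons is $V=\{1,\dots,c\}\times\{1,\dots,l\}$, and the first coordinate of a neuron is its \emph{block}. We identify a \emph{state} with the set $v\subset V$ of its active neurons. A \emph{word} is a state with exactly one neuron in each block. The messages $m^1,\dots,m^M$ are independent, uniformly distributed words. The weights are
$$
W_{uw}=\#\{\mu: u,w\in m^\mu\}\quad(u\ne w),\qquad W_{uu}=0,
$$
so they vanish inside a block. We write $W(A,B)=\sum_{u\in A}\sum_{w\in B}W_{uw}$. When a neuron $u$ is updated in the state $v$, it becomes active if and only if $W(u,v)\ge\kappa c$. Throughout, $\alpha,\kappa>0$ are fixed and
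$$
L=\log l,\qquad c=\lfloor L\rfloor,\qquad M=\lfloor\alpha l^2\rfloor .
$$

Section 4 of \cite{HLV} contains the following results for $\kappa\le1-1/c$. All messages are fixed points with high probability if $\alpha<\kappa e^{-1-3/\kappa}$, which allows $\alpha$ up to $e^{-4}\approx0.018$. One given message is stable, and is recovered in one step from a randomly corrupted input, if $\alpha<\kappa e^{-1-1/\kappa}$, which allows $\alpha$ up to $e^{-2}\approx0.135$. A given message is unstable if $\alpha>-\log(1-e^{-1})$. The authors point out that arbitrary errors pose a different problem, which they do not treat.

Related sparse models were compared in \cite{GHLV}. The capacity theorems there concern one message and one step of the dynamics, and correction in several steps is studied by simulation. According to \cite{HL}, sharp versions of these bounds were obtained by Heusel \cite{Heusel}. We have not been able to consult that work, and we claim no novelty for the critical load at which one given message ceases to be a fixed point. A sharp result of this kind for a ternary network is in \cite{HL}. The recent paper \cite{LV} treats interactions of higher order, and explicitly leaves aside both simultaneous stability and basins of attraction.

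For the Hopfield model with $N$ neurons more is known. Koml\'os and Paturi \cite{KP} proved that fewer than $N/(4\log N)$ patterns all attract a ball of radius $0.024N$ in $O(\log\log N)$ steps. Linearly many patterns can be stored if a small fraction of residual errors is accepted \cite{Newman,KP}.

We prove results of this type for the clique model, with matching bounds for the load, the residual error, the radius and the number of iterations. They hold for all messages at once and for errors chosen with full knowledge of the weights. Accepting a \emph{bounded} number of wrong neurons raises the load at which all messages are stored from $0.018$ to $0.255$.

The idea of controlling an iteration by a bound on the weight of all small sets comes from \cite{KP} and from expander codes \cite{SS}. Negative association was used for upper bounds on capacities in \cite{Bovier,HL}. The exact radius needs a further argument. It shows that wrong neurons taken from other stored messages and wrong neurons chosen for their large weights cannot reinforce each other enough to do harm.

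In Section 2 we recall the dynamics, and in Section 3 we state the results. The three theorems are proved in Sections 4, 5 and 6.

\section{The retrieval dynamics}

The parallel dynamics is
$$
T(v)=\{u\in V: W(u,v)\ge\kappa c\}.
$$
One step of the sequential dynamics $S$ updates every neuron once, in a fixed order, always using the current state. Since the weights are nonnegative, $T$ is monotone: $v\subset v'$ implies $T(v)\subset T(v')$. Also, every $u\in m^\mu$ satisfies
\begin{equation}\label{signal}
W(u,v)\ge|v\cap m^\mu|-1 .
\end{equation}

When a message $m^\mu$ is under discussion, we call its neurons \emph{true} and all others \emph{false}. The errors of a state $v$ form the set $v\sd m^\mu$. As in \cite{HLV}, $\cB(m^\mu,r)$ is the set of words that differ from $m^\mu$ in at most $r$ blocks.

A single weight is approximately Poisson distributed with parameter $\alpha$. The results are expressed through the corresponding rate function and a time scale,
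$$
I_\alpha(x)=x\log\frac x\alpha-x+\alpha,\qquad I=I_\alpha(\kappa),\qquad
t_l=\frac{\log\log l}{\log\log\log l}=\frac{\log L}{\log\log L}.
$$
``With high probability'' (w.h.p.) means with probability tending to 1 as $l\to\infty$. All $o(\cdot)$ and $O(\cdot)$ terms are deterministic, and uniform in the messages and states under consideration.

\section{Bounds on the storage capacity and the radius of attraction}

Our first theorem replaces the stability of all messages by their retrieval from arbitrary errors, in a much larger range of $\alpha$.

\begin{theorem}\label{thm1}
Let $\alpha<\kappa<1+\alpha$ and $I>1$. There are constants $\rho_0>0$ and $K<\infty$ and a sequence $t^*=(1+o(1))t_l$ such that w.h.p.\ the following holds. There are sets $D_1,\dots,D_M$ of at most $K$ neurons each, such that for $R\in\{S,T\}$, every $\mu$ and every state $v$ with $|v\sd m^\mu|\le\rho_0c$,
$$
R^t(v)\sd m^\mu\subset D_\mu\qquad\text{for all }t\ge t^* .
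$$
Moreover:
\begin{enumerate}
\item All but $o(M)$ of the sets $D_\mu$ are empty.
\item If $\kappa<1$, one can take $K=\lfloor2/(I-1)\rfloor$. In particular, if also $I>3$, then all messages are fixed points and are retrieved without error.
\end{enumerate}
\end{theorem}

\begin{rem}
The condition $\alpha<\kappa e^{-1-3/\kappa}$ of \cite{HLV} implies $I>3+\alpha$, so the second assertion contains their result on the stability of all messages. (For the threshold $1-1/c$, use a fixed $\kappa<1$ close to 1. By \eqref{signal}, raising the threshold to $c-1$ preserves stability.) If $\kappa<1$ is close to 1, then for $\alpha\le0.05$ at most one wrong neuron remains, and for $\alpha\le0.158$ boundedly many remain.
\end{rem}

In the regime of error-free storage we can determine the radius of attraction exactly.

\begin{theorem}\label{thm2}
Let $\alpha<\kappa<1$ and $I>3$, and put
$$
\rho^*=\min\Big\{\kappa-\alpha,\ 1-\frac\kappa{1+\alpha}\Big\}.
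$$
\begin{enumerate}
\item If $\rho<\rho^*$, then w.h.p.\ $T^t(v)=m^\mu$ for every $\mu$, every $v\in\cB(m^\mu,\rho c)$ and all $t\ge(1+o(1))t_l$.
\item If $\rho>\rho^*$, then w.h.p.\ every ball $\cB(m^\mu,\rho c)$ contains a word $v$ with $T^t(v)\neq m^\mu$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{rem}
The two terms in $\rho^*$ correspond to two ways of failing. Beyond $\kappa-\alpha$ the errors can switch on a second message. Beyond $1-\kappa/(1+\alpha)$ they can switch off the first. For $\alpha\le4\cdot10^{-4}$ the threshold $\kappa=(1+\alpha)^2/(2+\alpha)$ satisfies $I>3$ and gives
$$
\rho^*=\frac1{2+\alpha}.
$$
This is within $\alpha/4$ of the bound $1/2$, which holds for every decoder because a word can be composed of the halves of two messages \cite{HLV}.
\end{rem}

The last theorem shows that the load, the residual error and the time in Theorem \ref{thm1} cannot be improved.

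\begin{theorem}\label{thm3}
Let $\alpha<\kappa$. Each of the following holds w.h.p.
\begin{enumerate}
\item If $I<1$, then $T^3(m^\mu)=V$ for every $\mu$.
\item If $\kappa<1$, $I>1$ and $k$ is a positive integer with $k<2/(I-1)$, then there is a $\mu$ such that $T^t(m^\mu)$ contains at least $k$ false neurons for all $t\ge1$.
\item If $\kappa\le2$, then for every $\mu$ there is a word $v\in\cB(m^\mu,o(c))$ such that $T^t(v)$ contains at least $\log\log l$ false neurons for all $t\le(1-o(1))t_l$.
\end{enumerate}
\end{theorem}

Thus, for $\kappa<1$, the line $I=3$ is the exact boundary for the stability of all messages, and $K=\lfloor2/(I-1)\rfloor$ is optimal whenever $2/(I-1)$ is not an integer. Optimizing the threshold gives the capacity for retrieval with boundedly many errors.

\begin{corollary}
Let $\alpha^*\approx0.255$ solve $(1+\alpha)\log(1+1/\alpha)=2$. If $\alpha<\alpha^*$, then Theorem \ref{thm1} applies for some $\kappa$. If $\alpha>\alpha^*$, then for all fixed $\kappa$ and $K$, w.h.p.\ there is no $\mu$ for which $|T^t(m^\mu)\sd m^\mu|\le K$ for all large $t$.
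\end{corollary}

\begin{proof}
The function $I_\alpha(1+\alpha)=(1+\alpha)\log(1+1/\alpha)-1$ decreases in $\alpha$. For $\alpha<\alpha^*$ take $\kappa$ slightly below $1+\alpha$. Let $\alpha>\alpha^*$. By Theorem \ref{thm3} and monotonicity, $T^t(m^\mu)=V$ for all $t\ge3$ if $\kappa=1+\alpha$, and hence also for all smaller $\kappa$. If $\kappa>1+\alpha$ and $|v\sd m^\mu|\le K$, then Lemmas \ref{density} and \ref{planted} below show that $T(v)$ contains only boundedly many true neurons.
\end{proof}

\begin{rem}
We do not determine the exact radius for $1<I\le3$ or for the sequential dynamics. Theorem \ref{thm2} complements the result of \cite{HLV} on random errors, which allows more errors when $\kappa$ is small. The restriction to random errors is necessary there: the proof of Theorem \ref{thm3} shows that $O(\log\log l)$ well-chosen errors already prevent correction in one step.
\end{rem}

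\section{Proof of Theorem \ref{thm1}}

We begin with three lemmas, which hold for every $\alpha>0$. The first is the source of all our first moment bounds. We apply it conditionally on the messages with index in $\cN$, so that $U$ and $g$ may depend on these.

\begin{lemma}\label{mgf}
Let $U\subset V$ with $|U|\le L^2$, and let $\cN\subset\{1,\dots,M\}$ with $|\cN|\le L$. Let $g$ be a real function on the subsets of $U$ with $g(F)=0$ for $|F|\le1$ and $g(F)\le(|F|-2)L/2$ for $|F|\ge3$. Then, for large $l$,
$$
\log\E\exp\Big(\sum_{\nu\notin\cN}g(m^\nu\cap U)\Big)\le1+\alpha\sum_F\big(e^{g(F)}-1\big),
$$
where the last sum runs over the pairs $F\subset U$ of neurons from different blocks.
\end{lemma}

\begin{proof}
Put $q_F=(M-|\cN|)\,\Prob(m^\nu\cap U=F)$. By independence and $\log x\le x-1$, the left hand side is at most $\sum_{F\subset U}q_F(e^{g(F)}-1)$. We have $q_F\le\alpha l^{2-|F|}$ for all $F$. For a pair from different blocks also $q_F\ge\alpha-O(L^2/l)$, and for the other pairs $q_F=0$. Since $e^{g}-1\ge-1$, the pairs contribute at most the stated sum plus $O(L^6/l)$. The larger sets contribute at most
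$$
\alpha\sum_{k\ge3}L^{2k}\,l^{2-k}\,l^{(k-2)/2}=O(L^6l^{-1/2}).\qedhere
$$
\end{proof}

\begin{lemma}\label{density}
Let $C_1=6+\alpha$. W.h.p., for all integers $1\le s\le L/2$ and all $U\subset V$ with $|U|\le s$,
$$
W(U,U)\le\frac{C_1sL}{\log(L/s)} .
$$
In particular $\max_{u,w}W_{uw}=o(L)$.
\end{lemma}

\begin{proof}
We may assume $|U|=s$. Take $\theta=\log(L/s)$ and $g(F)=\theta\binom{|F|}2$. Lemma \ref{mgf} applies, because $\binom k2\le k(k-2)$ for $k\ge3$ and $s\theta\le L/e$. It gives $\log\E e^{\theta W(U,U)/2}\le1+\alpha sL/2$. So the bound fails for a given $U$ with probability at most $e^{1-3sL}$. There are at most $(cl)^s\le e^{2sL}$ sets of size $s$, and we sum over $s$.
\end{proof}

\begin{lemma}\label{planted}
W.h.p.\ any two messages with different indices share at most four neurons. Moreover, for every $\epsilon>0$ there is a constant $k$ such that w.h.p.\ the following holds. For all $\mu,\nu$, not necessarily distinct, and all $v\subset m^\mu\cup m^\nu$, all but at most $k$ neurons $u\in m^\nu$ satisfy
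\begin{equation}\label{field}
\big|\,W(u,v)-|v\cap m^\nu|-\alpha|v|\,\big|\le\epsilon c .
\end{equation}
For one given $\nu$ and $v=m^\nu$, w.h.p.\ there is no exceptional neuron.
\end{lemma}

\begin{proof}
The first claim follows from $M^2c^5l^{-5}\to0$. Condition on $m^\mu$ and $m^\nu$, and let $W'$ denote the weights built from the other messages. If $\mu\ne\nu$, discard the at most four neurons of $m^\mu\cap m^\nu$. The remaining $u\in m^\nu$ satisfy $W(u,v)=|(v\cap m^\nu)\setminus\{u\}|+W'(u,v)$.

Let $B\subset m^\nu$ have fixed size $j$, let $0<\theta\le1$, and put
$$
g(F)=\pm\theta\,\#\{(u,w):u\in F\cap B,\ w\in F\cap v,\ u\ne w\}.
$$
Then $g(F)\le3j(|F|-2)$ for $|F|\ge3$. Among the pairs from different blocks, $j|v|+O(j^2)$ have the value $\pm\theta$, $O(j^2)$ have the value $\pm2\theta$, and the others have the value 0. Using Lemma \ref{mgf}, $|v|\le2c$ and $e^x-1\le x+x^2$ for $|x|\le1$, we get
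$$
\Prob\big(\pm(W'(B,v)-\alpha j|v|)\ge j\epsilon c/2\big)\le\exp\big(-jc(\theta\epsilon/2-2\alpha\theta^2)+O(j^2)\big)\le l^{-j\epsilon'} .
$$
Here $\theta$ is chosen small, $l$ is large, and $\epsilon'>0$ does not depend on $j$. There are at most $M^24^cc^j\le l^6$ choices of $\mu,\nu,v,B$. Hence for $j>7/\epsilon'$, w.h.p.\ fewer than $j$ of the remaining neurons violate \eqref{field} in either direction, and we can take $k=2j+4$. For the last claim take $j=1$ and sum over the $c$ neurons of $m^\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $K_0=\lfloor2/(I-1)\rfloor$. Choose $\epsilon>0$ so small that
$$
\alpha<\kappa-\epsilon,\qquad\kappa+2\epsilon<1+\alpha,\qquad(K_0+1)\big(I_\alpha(\kappa-\epsilon)-1\big)>2,
$$
and, if $\kappa<1$, also $\kappa+\epsilon<1$. We let $D_\mu$ consist of the neurons with a small margin:
$$
D_\mu=\{u\notin m^\mu:W(u,m^\mu)\ge(\kappa-\epsilon)c\}\cup\{u\in m^\mu:W(u,m^\mu)<(\kappa+\epsilon)c\}.
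$$

We first bound $|D_\mu|$. Condition on $m^\mu$, and let $B$ be a set of $k$ false neurons, with $k$ fixed. Lemma \ref{mgf} with $g(F)=\theta|F\cap B|\,|F\cap m^\mu|$ and $e^\theta=(\kappa-\epsilon)/\alpha$ gives
$$
\Prob(B\subset D_\mu\mid m^\mu)\le\exp\big(1-kcI_\alpha(\kappa-\epsilon)\big).
$$
There are at most $l^{2+k+o(1)}$ choices of $\mu$ and $B$. Taking $k=K_0+1$, we see that w.h.p.\ every $D_\mu$ contains at most $K_0$ false neurons. By Lemma \ref{planted} it contains boundedly many true neurons, and by \eqref{signal} it contains none if $\kappa<1$. This defines $K$ and proves the second assertion. The case $k=1$ and the last claim of Lemma \ref{planted} give $\Prob(D_1\ne\emptyset)\to0$. The first assertion follows by Markov's inequality.

From now on the argument is deterministic, given these bounds and Lemma \ref{density}. Put $C=8C_1/\epsilon$, $\rho_0=e^{-4C}$ and $K_1=4K+3$. We claim that for integers $K_1\le s\le\rho_0L$,
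\begin{equation}\label{contract}
|v\sd m^\mu|\le s\quad\Longrightarrow\quad|R(v)\sd m^\mu|\le K+\frac{Cs}{\log(L/s)}\le\frac s2 .
\end{equation}
The last inequality holds by the choice of the constants. The set $R(v)\sd m^\mu$ consists of the neurons that are updated wrongly during the step. Let $B$ be the first $s$ of them, or all of them if there are fewer, and let $U=(v\sd m^\mu)\cup B$. When $u\in B$ is updated, the state it sees differs from $m^\mu$ only inside $U$. Therefore
\begin{equation}\label{push}
W(u,U)\ge\epsilon c\qquad\text{for all }u\in B\setminus D_\mu .
\end{equation}
Since $|U|\le2s$, Lemma \ref{density} yields
$$
(|B|-K)\epsilon c\le W(U,U)\le\frac{2C_1sL}{\log(L/2s)}\le\frac{8C_1sc}{\log(L/s)} .
$$
Thus $|B|\le K+Cs/\log(L/s)<s$. So $B$ contains all wrongly updated neurons, and \eqref{contract} follows.

Let $s_t=\max\{K_1,|R^t(v)\sd m^\mu|\}$ and $\omega=\log L/(\log\log L)^2$. By \eqref{contract}, $s_{t+1}\le\max\{K_1,s_t/2\}$. Hence $\log(L/s_t)\ge\omega$ after $O(\omega)=o(t_l)$ steps. From then on \eqref{contract} gives $s_{t+1}\le\max\{K_1,2Cs_t/\omega\}$. So after
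$$
\Big\lceil\frac{\log L}{\log(\omega/2C)}\Big\rceil=(1+o(1))t_l
$$
further steps we have $s_t=K_1$, and this persists. In each later step $|U|\le2K_1$, so that $W(u,U)=o(L)$ for all $u$. By \eqref{push}, only neurons of $D_\mu$ are then updated wrongly.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

Assume $\alpha<\kappa<1$ and $I>3$. With $z=\alpha/\kappa$ we have $z-1-\log z=I/\kappa>3$, so $z<e^{-3}$ and
\begin{equation}\label{small}
\alpha<\kappa/20 .
\end{equation}
For a state $v$ and a message $m^\mu$ we write
$$
\tau=|v\cap m^\mu|/c,\qquad a=|v\setminus m^\mu|/c .
$$
The proof rests on two lemmas, which are proved at the end of the section. The first extends the contraction \eqref{contract} up to the point where a second message can be switched on.

\begin{lemma}\label{macro}
Fix $\delta>0$. W.h.p., for every $\mu$ and every state $v$ with
\begin{equation}\label{cond1}
(1+\alpha)a+\alpha\tau\le\kappa-\delta
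\end{equation}
we have $|T(v)\setminus m^\mu|\le(0.8\,a+o(1))c$.
\end{lemma}

The second provides neurons with prescribed weights. It holds for every $\alpha>0$. Put $d_-=\lfloor\alpha l-2l^{2/3}\rfloor$ and $d_+=\lceil\alpha l+l^{2/3}\rceil$.

\begin{lemma}\label{ext}
Fix $\delta>0$. W.h.p.\ the following holds for every block $b$, every set $B$ of at most $L^2$ neurons outside this block and every integer $1\le x\le L^2$. Each of the properties below is satisfied by at least $(1-1/L)lp$ neurons $w$ of block $b$, provided that the corresponding $p$ is at least $l^{\delta-1}$:
\begin{itemize}
\item[(a)] $W(w,B)=0$, with $p=(1-1/l)^{|B|d_+}$;
\item[(b)] $W(w,B)\ge x$, with $p=\Prob(\Bin(|B|d_-,1/l)\ge x)$;
\item[(c)] $W_{wu}\ge x$ for all $u\in B$, with $p=\Prob(\Bin(d_-,1/l)\ge x)^{|B|}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $0<\delta<\min\{\kappa/10,1-\kappa\}$. Call a state \emph{good} for $\mu$ if it satisfies \eqref{cond1} and $(1+\alpha)\tau\ge\kappa+\delta$. We show that w.h.p.\ every good state reaches $m^\mu$ within $(1+o(1))t_l$ steps.

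Let $v$ be good, and let $\tau',a'$ belong to $T(v)$. Lemma \ref{planted}, applied to $v\cap m^\mu$, gives $\tau'=1-o(1)$. Lemma \ref{macro} gives $a'\le0.8a+o(1)$. By \eqref{cond1} and \eqref{small},
$$
(1+\alpha)a'+\alpha\tau'\le0.85\kappa+o(1)\le\kappa-\delta .
$$
So $T(v)$ is good again. After a bounded number of steps the state has at most $\rho_0c$ errors, and Theorem \ref{thm1} applies with $K=0$.

A word in $\cB(m^\mu,\rho c)$ has $a=1-\tau\le\rho$. For $\rho<\rho^*$ and small $\delta$ it is therefore good. This proves the first assertion.

For the second assertion we may decrease $\rho$, so it suffices to treat the two cases below. Put $r=\lfloor\rho c\rfloor$ and fix some $\nu\ne\mu$. Since $m^\mu$ is a fixed point, it is enough to find a word $v\in\cB(m^\mu,r)$ with $T^t(v)\ne m^\mu$ for all large $t$.

Suppose first that $\kappa-\alpha<\rho<1$. Let $v$ agree with $m^\nu$ in the first $r$ blocks and with $m^\mu$ in the others. By Lemma \ref{planted}, all but boundedly many $u\in m^\nu$ satisfy $W(u,v)\ge r+\alpha c-\epsilon c\ge\kappa c$, if $\epsilon$ is small. By \eqref{signal}, $T^t(v)\supset m^\nu$ for all $t\ge2$.

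Now suppose that $1-\kappa/(1+\alpha)<\rho<\kappa-\alpha$. Apply Lemma \ref{ext}(a) to the neurons of $m^\mu$ outside block $b$, where $p=l^{-\alpha-o(1)}$. It yields a neuron $w_b$ in block $b$ with $W(w_b,m^\mu)=0$, and this neuron is false by \eqref{signal}. Let $v$ consist of $w_1,\dots,w_r$ and the true neurons of the other blocks. By Lemma \ref{planted}, all but boundedly many true neurons $u$ satisfy
$$
W(u,v)=W(u,v\cap m^\mu)\le(1+\alpha)(c-r)+\epsilon c<\kappa c ,
$$
if $\epsilon$ is small. For small $\delta$ the word $v$ satisfies \eqref{cond1}, so Lemma \ref{macro} gives $|T(v)|\le(0.8\kappa+o(1))c$. By \eqref{small} we have $0.8\kappa(1+\alpha)+\alpha<0.89\kappa$. Hence $T(v)\cup m^\nu$ is good for $\nu$, and its trajectory reaches $m^\nu$. By monotonicity, $T^t(v)\subset m^\nu$ for all large $t$.
\end{proof}

For the proof of Lemma \ref{macro} we need an inequality for the weight between sets of size $O(c)$. Its point is that the freedom to choose a neuron is worth $L$ in the exponent, unless the neuron lies in one of a few given messages. In that case it is worth almost nothing.

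For a set $\cN$ of indices let $Z=\bigcup_{\nu\in\cN}m^\nu$, and let $W'$ denote the weights built from the messages with index outside $\cN$.

\begin{lemma}\label{bip}
Fix $\Theta\ge1$ and an integer $J$, and put $\eta=1/(2\Theta)$. Let $\theta_0,\theta_1\in[0,\Theta]$ be deterministic numbers, which may depend on $l$. W.h.p.\ the following holds for all $\cN$ with $|\cN|\le J$ and all $X_0,X_1,Y_0,Y_1\subset V$ with $Y_0\cap Y_1=\emptyset$. Put $X=X_0\cup X_1$ and $Y=Y_0\cup Y_1$. If $|X\cup Y|\le3c$ and $|m^\nu\cap(X\cup Y)|\le\eta c$ for all $\nu\notin\cN$, then
$$
\sum_{i=0}^1\theta_iW'(Y_i,X_i)\le\alpha\sum_{i=0}^1(e^{\theta_i}-1)|X_i||Y_i|+\big(|X\setminus Z|+|Y\setminus Z|\big)L+O(L\log L).
$$
\end{lemma}

\begin{proof}
Label each neuron by the list of those of the four sets that contain it. There are at most 16 labels. Put $h(u,w)=\theta_i$ if $u\in Y_i$ and $w\in X_i$, and $h(u,w)=0$ if there is no such $i$. For an unordered pair let $h^+_{uw}$ and $h^-_{uw}$ be the maximum and the minimum of $h(u,w)$ and $h(w,u)$. These numbers depend only on the labels of $u$ and $w$.

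Condition on the messages in $\cN$. Consider any labelled set $U$ with $|U|\le3c$ and $|U\setminus Z|=f$, and one of the two signs. Let $g(F)$ be the sum of $h^\pm$ over the pairs in $F$ if $|F|\le\eta c$, and let $g(F)=0$ otherwise. For $|F|\ge3$ we have $g(F)\le\Theta\eta c(|F|-2)$, so Lemma \ref{mgf} applies. With Markov's inequality it shows that
\begin{equation}\label{labelled}
\sum_{\nu\notin\cN}g(m^\nu\cap U)\le\alpha\sum_{\{u,w\}\subset U}\big(e^{h^\pm_{uw}}-1\big)+fL+C_2L\log L
\end{equation}
fails with probability at most $\exp(1-fL-C_2L\log L)$. The number of labelled sets with given $f\le3c$ is at most $17^{Jc}(16cl)^f=\exp(fL+O(L\log L))$, and there are $e^{O(L)}$ choices of $\cN$. So for a large constant $C_2$, w.h.p.\ \eqref{labelled} holds for all $\cN$, all labelled sets and both signs.

Now $h^+$ is supported on the pairs in $X\cup Y$, and $h^-$ on the pairs in $X\cap Y$. Add \eqref{labelled} for $(X\cup Y,h^+)$ and for $(X\cap Y,h^-)$. By assumption the truncation in $g$ has no effect, so the left hand sides add up to
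$$
\sum_{\{u,w\}}(h^+_{uw}+h^-_{uw})W'_{uw}=\sum_{i}\theta_iW'(Y_i,X_i).
$$
The sums over pairs on the right add up to at most $\sum_i(e^{\theta_i}-1)|X_i||Y_i|$. The two values of $f$ add up to $|X\setminus Z|+|Y\setminus Z|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{macro}]
Let $\Theta=\log(1+1/\alpha)$, $\eta=1/(2\Theta)$ and $J=\lceil4/\eta\rceil$. Let $B$ be any subset of $T(v)\setminus m^\mu$ with $|B|\le c$. It suffices to prove $|B|\le(0.8a+o(1))c$. Indeed, $a<1$, so this bound is less than $c$ and therefore holds for the whole set. Note also that $|v|\le2c$.

Let $\cN$ consist of $\mu$ and all $\nu$ with $|m^\nu\cap(v\cup B)|>\eta c$. Two messages share at most four neurons, so $J$ messages of the latter kind would cover at least $J\eta c-2J^2>3c$ neurons of $v\cup B$. This is impossible, and hence $|\cN|\le J$. We split the false neurons of the input and the output according to whether they lie in $Z$:
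$$
A_0=v\setminus Z,\qquad A_1=(v\cap Z)\setminus m^\mu,\qquad B_0=B\setminus Z,\qquad B_1=B\cap Z .
$$
Let $a_0,a_1,b_0,b_1$ be the sizes of these sets divided by $c$. Put
$$
\sigma=\frac{\kappa-\alpha\tau}{1+\alpha}\in(0,1),\qquad y=1-\frac{a_1}\sigma .
$$
By \eqref{cond1}, $a\le\sigma-\delta/2$. Therefore
\begin{equation}\label{y}
\delta/2\le y\le1,\qquad a_0=a-a_1\le ay\le\sigma y .
\end{equation}

The neurons of $B_0$ belong to no message in $\cN$, so
\begin{equation}\label{B0}
W'(B_0,v)\ge\kappa b_0c^2 .
\end{equation}
A neuron $u\in B_1$ is not in $m^\mu$. Using the bound on the overlaps again, the messages in $\cN$ contribute to $W(u,v)$ at most
$$
\sum_{\nu\in\cN\setminus\{\mu\}}|m^\nu\cap v|\le|A_1|+2J^2+4J .
$$
Next apply Lemma \ref{bip} with $(Y_1,X_1)=(B_1,v\cap Z)$, $\theta_1=L^{-1/4}$ and $X_0=Y_0=\emptyset$. These sets lie in $Z$, so after division by $\theta_1$ we obtain
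$$
W'(B_1,v\cap Z)\le\big(\alpha b_1(\tau+a_1)+o(1)\big)c^2 .
$$
Since $W(B_1,v)\ge\kappa b_1c^2$, the remaining weight has to come from $A_0$:
\begin{equation}\label{B1}
W'(B_1,A_0)\ge\big(b_1(\kappa-a_1-\alpha\tau-\alpha a_1)-o(1)\big)c^2=\big((1+\alpha)\sigma yb_1-o(1)\big)c^2 .
\end{equation}

Now apply Lemma \ref{bip} a second time, with
$$
(Y_0,X_0)=(B_0,v),\quad\theta_0=\log\frac\kappa{2\alpha},\qquad(Y_1,X_1)=(B_1,A_0),\quad\theta_1=\Theta .
$$
Here $\alpha(e^{\theta_0}-1)|v|\le(\kappa-2\alpha)c$ and $\alpha(e^{\theta_1}-1)=1$. Inserting \eqref{B0} and \eqref{B1} and dividing by $c^2$, we get
$$
\theta_0\kappa b_0+(1+\alpha)\Theta\sigma yb_1\le(\kappa-2\alpha)b_0+a_0b_1+a_0+b_0+o(1).
$$
By \eqref{y} this implies
\begin{equation}\label{key}
\big(I_{2\alpha}(\kappa)-1\big)\,b_0+\sigma\big((1+\alpha)\Theta-1\big)\,yb_1\le ay+o(1).
\end{equation}
Both coefficients exceed $5/4$. Indeed,
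$$
I_{2\alpha}(\kappa)-1=I-\kappa\log2+\alpha-1>2-\log2>5/4 ,
$$
and by \eqref{small},
$$
\sigma\big((1+\alpha)\Theta-1\big)\ge(\kappa-\alpha)\Big(\log\frac\kappa\alpha-1\Big)=\Big(1-\frac\alpha\kappa\Big)(I-\alpha)>2 .
$$
As $y\le1$, \eqref{key} gives $\frac54y(b_0+b_1)\le ay+o(1)$. We divide by $y\ge\delta/2$ to finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ext}]
We use the following fact \cite{DR}. Throw balls independently into bins. For each bin take an event that depends only on the set of balls in this bin, and suppose that these events are all increasing or all decreasing. Then their indicators are negatively associated, and their sum $N$ satisfies $\Prob(N\le(1-\gamma)\E N)\le\exp(-\gamma^2\E N/2)$ for $0<\gamma<1$.

Let $G_b$ be the event that every neuron outside block $b$ lies in between $\alpha l-l^{2/3}$ and $\alpha l+l^{2/3}$ messages, and that all weights between such neurons are at most $L$. By Chernoff's bound and Lemma \ref{density}, w.h.p.\ all the events $G_b$ occur.

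Condition on the restrictions of all messages to the blocks other than $b$, and assume $G_b$, which depends only on these. The messages are now balls thrown independently and uniformly into the $l$ neurons of block $b$. At most $|B|d_+$ of them meet $B$. Every $u\in B$ lies in at least $\alpha l-l^{2/3}-L^3\ge d_-$ messages that contain no other neuron of $B$. Hence a given $w$ has each of the three properties with probability at least the corresponding $p$.

Property (a) is decreasing, while (b) and (c) are increasing. With $\gamma=1/L$, the claim therefore fails for given $b,B,x$ with conditional probability at most $3\exp(-l^\delta/(2L^2))$. There are only $e^{O(L^3)}$ choices of $b,B,x$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

\begin{proof}[Proof of the first assertion]
We apply Lemma \ref{ext}(b) three times. First let $B$ be the part of $m^\mu$ outside a given block, and let $x=\lceil\kappa c\rceil$. The binomial distribution has mean $(1+o(1))\alpha c$, and Stirling's formula gives $p\ge l^{-I-o(1)}$. Since $I<1$, the state $T(m^\mu)$ has more than $L^2$ neurons in every block.

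Next let $B$ consist of $\lfloor L^2\rfloor$ neurons of $T(m^\mu)$ outside a given block, with the same $x$. Then $p\to1$, so $T^2(m^\mu)$ has $(1-o(1))l$ neurons in every block.

Finally take $B=\{u\}$ and $x=1$. We see that every neuron $u$ has positive weight to at least $(1-e^{-\alpha}-o(1))l$ neurons of each other block. So $W(u,T^2(m^\mu))$ is at least a constant multiple of $l$, and $T^3(m^\mu)=V$.
\end{proof}

\begin{proof}[Proof of the second assertion]
By \eqref{signal} we have $m^\mu\subset T(m^\mu)$, so the states $T^t(m^\mu)$ increase with $t$. It is thus enough to consider $t=1$. We use the second moment method.

Choose $\alpha'<\alpha$ such that $I'=I_{\alpha'}(\kappa)$ satisfies $k(I'-1)<2$. Note that $I'>I>1$. Put $n=\lfloor(\alpha-\alpha')l^2/2\rfloor$, and let $N$ be an independent Poisson variable with mean $\alpha'l^2$. Extend the messages to an infinite independent sequence, and build weights $W''$ from $m^{n+1},\dots,m^{n+N}$. W.h.p.\ $n+N\le M$, and then $W''\le W$.

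Say that a neuron $u$ of the first block \emph{fires} for a word $v$ if $W''(u,v)\ge\kappa c$. For different $u$, the messages of this batch that contain $u$ form independent Poisson processes, each of total intensity $\alpha'l$. So the rows of $W''$ that belong to the first block are independent.

The probability $p$ that $u$ fires for $v$ does not depend on $u$ or $v$. The number of messages of the batch that contain $u$ and meet $v$ outside the first block is Poisson with mean $\alpha'c+O(1)$. Hence $p\ge l^{-I'-o(1)}$.

For upper bounds let $e^\theta=\kappa/\alpha'$, and let $v,v'$ be words with $i$ common neurons. The formula for the exponential moment of a compound Poisson variable gives
\begin{align*}
\log\E e^{\theta W''(u,v)+\theta W''(u,v')}
&\le\alpha'l\Big(\exp\Big(\frac{2c(e^\theta-1)+i(e^\theta-1)^2}l\Big)-1\Big)\\
&=2\alpha'c(e^\theta-1)+O(i+1).
\end{align*}
So $u$ fires for both words with probability at most $C_3^{\,i+1}l^{-2I'}$, for a constant $C_3$. The same computation for one word shows that $p=l^{-I'+o(1)}$. In particular $lp\to0$.

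Let $X$ count the pairs $(\mu,B)$ such that $\mu\le n$ and $B$ is a set of $k$ neurons of the first block, not in $m^\mu$, that all fire for $m^\mu$. Then
$$
\E X=n\binom{l-1}kp^k=l^{2-k(I'-1)+o(1)}\to\infty .
$$
Consider the terms $(\mu,B),(\mu',B')$ of $\E X^2$, and let $j=|B\cap B'|$. The terms with $\mu=\mu'$ contribute at most
$$
\E X\sum_{j=0}^k\binom kj(lp)^{k-j}=O(\E X).
$$
Those with $\mu\ne\mu'$ and $j=0$ contribute at most $(\E X)^2$. For $\mu\neq\mu'$ the overlap $i=|m^\mu\cap m^{\mu'}|$ has the law $\Bin(c,1/l)$, so $\E C_3^{\,j(i+1)}=O(1)$. The terms with $\mu\ne\mu'$ and a given $j\ge1$ therefore contribute
$$
O\big(n^2\,l^{2k-j}\,p^{2k-2j}\,l^{-2jI'}\big)=(\E X)^2\,l^{-j+o(1)} .
$$
Altogether $\E X^2=(1+o(1))(\E X)^2$, and $X>0$ w.h.p.
\end{proof}

\begin{proof}[Proof of the third assertion]
We construct a slow trajectory backwards in time. Put
$$
q=\lceil20\log L\rceil,\qquad n=\Big\lfloor\frac{\log L}{\log q}\Big\rfloor-1 .
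$$
Then $n=(1+o(1))t_l$ and $q^n\le L/q=o(c)$. Given $\mu$, we find sets $B_0,\dots,B_n$ such that $B_j$ consists of $q^j$ false neurons in distinct blocks and $B_j\subset T(B_{j+1})$.

Let $B_0$ consist of any false neuron, and suppose that $B_j$ has been found for some $j<n$. Put $x=\lceil\kappa c/q^{j+1}\rceil$, so that $1\le x\le3L/q^{j+1}\le L$. For large $l$,
$$
\Prob\big(\Bin(d_-,1/l)\ge x\big)\ge\Big(\frac{d_-}{xl}\Big)^x\Big(1-\frac1l\Big)^{d_-}\ge L^{-2x} .
$$
In Lemma \ref{ext}(c) with $B=B_j$ we thus have
$$
p\ge\exp(-2xq^j\log L)\ge\exp(-6L\log L/q)\ge l^{-0.3}.
$$
So every block that does not meet $B_j$ contains a false neuron whose weight to each neuron of $B_j$ is at least $x$. Pick one such neuron in each of $q^{j+1}$ of these blocks, and call the resulting set $B_{j+1}$. Then $W(u,B_{j+1})\ge xq^{j+1}\ge\kappa c$ for all $u\in B_j$, as required.

Let $v$ be the word that contains $B_n$ and agrees with $m^\mu$ in the remaining blocks. It lies in $\cB(m^\mu,q^n)$. By monotonicity, $T^t(v)\supset B_{n-t}$ for all $t\le n$. For $t<n$ this gives at least $q\ge\log\log l$ false neurons.
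\end{proof}

\begin{thebibliography}{99}

\bibitem{Bovier} A.~Bovier. Sharp upper bounds on perfect retrieval in the Hopfield model. \emph{J. Appl. Probab.} 36 (1999), 941--950.

\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13 (1998), 99--124.

\bibitem{GB} V.~Gripon and C.~Berrou. Sparse neural networks with large learning diversity. \emph{IEEE Trans. Neural Netw.} 22 (2011), 1087--1096.

\bibitem{GHLV} V.~Gripon, J.~Heusel, M.~L\"owe and F.~Vermet. A comparative study of sparse associative memories. \emph{J. Stat. Phys.} 164 (2016), 105--129.

\bibitem{Heusel} J.~Heusel. Storage capacities of sparse associative memories. Cited after \cite{HL}.

\bibitem{HL} J.~Heusel and M.~L\"owe. The sparse Blume--Emery--Griffiths model of associative memories. arXiv:1711.08626.

\bibitem{HLV} J.~Heusel, M.~L\"owe and F.~Vermet. On the capacity of a new model of associative memory based on neural cliques. arXiv:1411.1224.

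\bibitem{KP} J.~Koml\'os and R.~Paturi. Convergence results in an associative memory model. \emph{Neural Networks} 1 (1988), 239--250.

\bibitem{LV} M.~L\"owe and F.~Vermet. On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217.

\bibitem{Newman} C.~M.~Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks} 1 (1988), 223--238.

\bibitem{SS} M.~Sipser and D.~A.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42 (1996), 1710--1722.

\end{thebibliography}
\end{document}
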